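# FLATTENING AN UNKNOWN DESIGN FOR CONDITIONAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the conditional density of $Y\in[0,1]^{d'}$ given $X\in[0,1]^d$ when the law $\mu$ of $X$ is unknown. For $d=1$, warping by the distribution function reduces the problem to a uniform design. We construct a substitute for this reduction in every fixed dimension. It requires only that $\mu$ dominate a positive multiple of Lebesgue measure: no smoothness, upper bound or density is needed. A Goldenshluger–Lepski rule then attains the sup-norm minimax rate simultaneously on all anisotropic Hölder classes up to a fixed order, and on sums of a fixed number of such classes. The condition on $\mu$ is necessary for this rate, even when $\mu$ and the smoothness are known. In $L^p$, $p<\infty$, the rates of the uniform design hold without logarithmic loss. In Gaussian regression with known variance, the reduction produces an exact white noise observation of a slightly perturbed regression function. The reduction inflates an approximation error by a factor $\exp(O(\sqrt{\ln n\ln\ln n}))$. For $d\ge2$, we show that this order is optimal among linear reductions that are exact on a hyperbolic cross.

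Keywords: Adaptive estimator. Anisotropy. Conditional density. Hyperbolic cross. Random design. Sup-norm loss.

AMS Subject Classification 2020: 62G05; 62G07; 62G08.

## 1. INTRODUCTION

**1.1. Motivation.** Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a pair $(X,Y)\in[0,1]^d\times[0,1]^{d'}$. The target is the conditional density $\pi(x,y)$ of $Y$ given $X=x$. Its smoothness is unknown and may differ from one variable to another. The design, that is, the law $\mu$ of $X$, is unknown too.

For $d=d'=1$, Chagny [2013] treats these two difficulties in turn. Warping the covariate by its distribution function makes the design uniform. Projections onto product spaces then commute, and their resolutions can be selected by the method of Goldenshluger and Lepski [2011].

When $d\ge2$, the first step has no evident analogue. Warping each coordinate leaves the copula of $X$ in place, and this copula may be too rough to estimate. We ask whether a reduction to the uniform design is nevertheless possible. The answer is governed by
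$$c_\mu=\inf\{\mu(I)/|I|:\ I\text{ a dyadic box of }[0,1]^d\},$$
where $|I|$ is the volume. This is the largest $c$ such that $\mu\ge c\lambda$, with $\lambda$ the Lebesgue measure. If $\mu$ has a density, $c_\mu$ is its essential infimum.

**1.2. State of the art.** For quadratic and Hellinger losses, adaptation to anisotropy does not need a smooth design. Penalised least squares and robust tests apply to general collections of models [Brunel et al., 2007; Akakpo and Lacour, 2011; Sart, 2017]. See Norets and Petterson [2026] for a recent Bayesian approach.

For other losses, notably the sup-norm, the anisotropic theory has been developed mainly in the white noise and density models [Kerkyacharian et al., 2001; Goldenshluger and Lepski, 2009, 2011; Lepski, 2013, 2015]. Its selection rules use the commutation of smoothing operators. Two routes lead from there to an unknown design.

The first estimates the design density and divides by it. It is taken by the kernel rules of Bertin et al. [2016] and Nguyen et al. [2022], and by Bertin et al. [2026] in regression. It is also taken by Chagny et al. [2019], who extend the warping of Kerkyacharian and Picard [2004] to several covariates by estimating the copula density. The resulting rates require the estimated density to be smooth.

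The second route uses least squares. A single fit is sup-norm optimal under a rough density bounded above and below [Huang, 2003; Chen and Christensen, 2015], and a scalar resolution can be chosen from the data [Gaïffas, 2009]. But projections in $L^2(\mu)$ onto grids of different shapes do not commute in general. We know of no published procedure that adapts to anisotropy in sup-norm under an unknown, nonsmooth multivariate design.

Asymptotic equivalence gives another way to transfer results from white noise [Brown et al., 2002; Reiß, 2008]. It needs isotropic smoothness above $d/2$. The reduction below is one-sided and perturbs the target, but it is useful at every positive smoothness.

**1.3. Generality about the estimation method.** We leave the design points where they are and reweight them. The weights make the empirical norm almost equal to the Lebesgue norm on one large space, a hyperbolic cross, which contains grids of all shapes. Weighted least squares on this space attaches a function $W_i$ to each $X_i$. The signed measure
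$$\hat H=\sum_{i=1}^n W_i(x)\,dx\otimes\delta_{Y_i}(dy)$$
then plays the part of the empirical measure of about $c_\mu n$ observations with uniform design. We call this operation *flattening*.

The variance of $\hat H$ is easy to control. The main point is that its bias is small in sup-norm, because a sufficiently accurate equivalence of quadratic norms forces the Lebesgue constant of the fit to be $n^{o(1)}$.

Several ingredients are borrowed. Hyperbolic crosses go back to Smolyak [1963], among others, and were used for anisotropic estimation by Neumann [2000]. The matrix concentration argument for least squares is that of Cohen et al. [2013] and Cohen and Migliorati [2017]. Cheng and Ge [2018] find weights under a spectral constraint to correct oversampling in matrix completion. Splitting a Neumann series between two norms is familiar from Candès and Recht [2009].

**1.4. Organisation of the paper.** Section 2 defines the estimator. Section 3 states the properties of flattening, an oracle inequality, and sup-norm upper and lower bounds that match for each design with $c_\mu>0$. Section 4 treats warped margins, Gaussian regression and the optimality of the reduction. Section 5 contains the proofs.

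## 2. ESTIMATION STRATEGY

Fix integers $r,J\ge1$ and a loss index $p\in[1,\infty]$. The letter $C$ denotes constants that depend only on $d,d',r,J,p$. Norms and scalar products refer to Lebesgue measure. We fix a version of $\pi$, and $\|\cdot\|_\infty$ is a true supremum.

**2.1. Approximation spaces.** For $j\in\mathbb N^k$, write $|j|=\sum_l j_l$. The *cells of type $j$* are the products of dyadic intervals of lengths $2^{-j_1},\dots,2^{-j_k}$. These intervals are half-open, except at $1$. Let $S_j$ be the space of functions that are, on each cell, polynomials of degree less than $r$ in each variable. Let $P_j$ denote both the orthogonal projection onto $S_j$ and its kernel. The Legendre basis and the nesting in each variable give
$$|P_j(z,z')|\le r^{2k}2^{|j|}\mathbf 1\{z,z'\text{ in the same cell}\},\qquad P_jP_{j'}=P_{j\wedge j'}.\tag{1}$$
In particular, $P_j$ has norm at most $r^{2k}$ on every $L^p$. It acts on finite signed measures through its kernel.

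In the variable $x$, the hyperbolic cross of level $L$ is
$$\mathbb V_L=\sum_{j\in\mathbb N^d,\ |j|\le L}S_j .$$
We write $Q$ for the orthogonal projection onto $\mathbb V_L$ and for its kernel. Set
$$\tau_n=\sqrt{\ln n\ln\ln n},\qquad\theta=e^{-\tau_n},\qquad\ell_L=(2r^2(L+1))^d .$$
From now on, $L$ is the largest integer with $\ell_L2^L\le n\theta^3$. We assume $n$ large enough that $L\ge0$ exists and $\theta\le1/2$. Finally, put
$$K=\lceil\ln n/(2\tau_n)\rceil,\qquad\Lambda_n=2(3\ell_L)^K .$$
Since $\ln\ell_{L+1}\le C\ln\ln n$, these choices give
$$\Lambda_n\cdot n2^{-L}\le e^{C\tau_n}=n^{o(1)}.\tag{2}$$

**2.2. Flattening the design.** Call a vector $\omega\in[0,\infty)^n$ *admissible* if
$$(1-\theta)\|v\|_2^2\le\sum_{i=1}^n\omega_iv(X_i)^2\le(1+\theta)\|v\|_2^2\qquad\text{for all }v\in\mathbb V_L.\tag{3}$$
Choose an admissible vector that minimises $\max_i\omega_i$, breaking ties by the Euclidean norm. Minimising $\max_i\omega_i$ under (3) is a semidefinite program involving only the covariates. The *effective sample size* is
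$$\hat n=(1-\theta)/\max_i\omega_i .$$
If no admissible vector exists, set $\hat n=0$ and estimate $\pi$ by $1$.

The operator $Gv=\sum_i\omega_iv(X_i)Q(\cdot,X_i)$ is self-adjoint on $\mathbb V_L$, and it is invertible by (3). Define
$$W_i=\omega_i\,G^{-1}Q(\cdot,X_i),$$
and let $\hat H$ be as in Section 1.3. Given the covariates, the mean of $\hat H$ has density
$$\bar\pi(x,y)=\sum_iW_i(x)\pi(X_i,y).$$

**2.3. Model selection.** Let $\mathcal I_n=\{j\in\mathbb N^{d+d'}:2^{|j|}\le n\}$ and $\mathcal M_n=\mathcal I_n^J$. For $m=(j^1,\dots,j^J)\in\mathcal M_n$, put
$$D_m=\max_a2^{|j^a|},\qquad\Pi_m=\mathrm{Id}-\prod_{a=1}^J(\mathrm{Id}-P_{j^a}).$$
This is the orthogonal projection onto $S_{j^1}+\dots+S_{j^J}$. By (1), it is a signed sum of $2^J-1$ operators $P_j$ with $2^{|j|}\le D_m$. Set
$$\hat\pi_m=\Pi_m\hat H,\qquad\hat\pi_{m\wedge m'}=\Pi_m\Pi_{m'}\hat H=\hat\pi_{m'\wedge m}.$$

For $B>0$, define
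$$V(m)=\kappa\left\{\sqrt{\frac{BD_m}{\hat n}}\left(1+D_m^{-1/(p\vee2)}\sqrt{\ln n}\right)+\frac{\Lambda_nD_m\ln n}{\hat n}\right\},$$
$$A(m)=\max_{m'\in\mathcal M_n}\big(\|\hat\pi_{m'}-\hat\pi_{m\wedge m'}\|_p-V(m')\big)_+ .$$
The constant $\kappa$ depends only on $d,d',r,J,p$ and is fixed in Section 5.3. Let $\hat m$ minimise $A(m)+V(m)$. The estimator $\tilde\pi$ is $\hat\pi_{\hat m}$ clipped to $[0,B]$. For $J=1$, this is an $L^p$ version of the rule in Chagny [2013], applied to $\hat H$.

Unless stated otherwise, $B$ is the data-driven value
$$\hat B=\min\{n,\ 1+\|P_{j^0}\hat H\|_\infty\},$$
where every entry of $j^0$ equals $\lfloor\log_2n/(2(d+d'))\rfloor$. The estimator then uses no information about $\mu$ or $\pi$.

## 3. MAIN RESULTS

**3.1. Anisotropic Hölder spaces.** Let $\alpha\in((0,r]\cup\{\infty\})^{d+d'}$ and $R>0$. A function $g$ belongs to $\mathcal H(\alpha,R)$ if $\|g\|_\infty\le R$ and the following holds for each variable $l$, uniformly in the other variables.

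- If $\alpha_l=\infty$, then $g$ does not depend on that variable.
- If $\alpha_l=k+\gamma$ with $k\in\mathbb N$ and $0<\gamma\le1$, the derivatives in that variable up to order $k$ exist and are bounded by $R$. The derivative of order $k$ is $\gamma$-Hölder in that variable, with constant $R$.

For $\beta>0$, let $\mathcal F(\beta,R)$ be the set of sums $g_1+\dots+g_J$ in which each $g_a$ belongs to some $\mathcal H(\alpha^a,R)$ with $\sum_l1/\alpha_l^a\le1/\beta$. The components may have different anisotropies and depend on different variables.

**3.2. Properties of flattening.**

**Theorem 1.** *(a) Whenever admissible weights exist, the following hold.*

*(i) $\sum_iv(X_i)W_i=v$ for every $v\in\mathbb V_L$.*

*(ii) $\sum_i\langle W_i,\phi\rangle^2\le\|\phi\|_2^2/\hat n$ for every $\phi\in L^2([0,1]^d)$.*

*(iii) $\big\|\sum_i|W_i|\big\|_\infty\le\Lambda_n$ and $\max_i\|W_i\|_1\le\Lambda_n/\hat n$.*

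*(b) If $c_\mu\ge12\,\theta\ln n$, then with probability at least $1-n^{-2}$ admissible weights exist and $\hat n\ge(1-\theta)c_\mu n$.*

The condition in (b) holds for large $n$ whenever $c_\mu>0$. The design may have atoms or a singular part.

Property (ii) is the variance bound for $\hat n$ uniform observations, with constant one. Properties (i) and (iii) control the bias:
$$\|\bar\pi-\pi\|_\infty\le(1+\Lambda_n)\,e_L(\pi),\qquad e_L(\pi)=\sup_y\inf_{v\in\mathbb V_L}\|\pi(\cdot,y)-v\|_\infty.\tag{4}$$
On $\mathcal F(\beta,R)$, the right-hand side is at most $n^{-\beta+o(1)}$. This is polynomially smaller than $n^{-\beta/(2\beta+1)}$ for every $\beta>0$.

**3.3. Nonasymptotic risk bound and consequences.**

**Theorem 2.** *Let $\pi$ be bounded, and condition on covariates for which $\hat n>0$. With probability at least $1-n^{-2}$, for every $B\ge\|\pi\|_\infty$, the estimator tuned with $B$ satisfies*
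$$\|\tilde\pi-\pi\|_p\le C\min_{m\in\mathcal M_n}\big\{\|\pi-\Pi_m\pi\|_p+V(m)\big\}+C\Lambda_ne_L(\pi).$$

The design enters this bound only through the observable number $\hat n$.

**Theorem 3.** *(a) Let $\beta>0$, $R\ge2$ and $0<c\le1$. For all large $n$, uniformly over designs with $c_\mu\ge c$ and conditional densities $\pi\in\mathcal F(\beta,R)$,*
$$\mathbb E\|\tilde\pi-\pi\|_p\le CR\Big(\frac1{cn}\Big)^{\frac\beta{2\beta+1}}\ \ (p<\infty),\qquad\mathbb E\|\tilde\pi-\pi\|_\infty\le CR\Big(\frac{\ln n}{cn}\Big)^{\frac\beta{2\beta+1}}\ \ (p=\infty).$$

*(b) Let $\alpha\in(0,r]^{d+d'}$ and $1/\beta=\sum_l1/\alpha_l$. There is $c(\alpha)>0$ such that, for every design $\mu$ on $[0,1]^d$,*
$$\liminf_{n\to\infty}\Big(\frac n{\ln n}\Big)^{\frac\beta{2\beta+1}}\inf_{\hat\pi}\sup_\pi\mathbb E\|\hat\pi-\pi\|_\infty\ \ge\ c(\alpha)\,c_\mu^{-\frac\beta{2\beta+1}} .$$
*The supremum is over conditional densities in $\mathcal H(\alpha,2)$. The estimators may depend on $\mu$ and $\alpha$. The right-hand side is $+\infty$ if $c_\mu=0$.*

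The constants $C$ and $c(\alpha)$ do not depend on the design. Thus, when $c_\mu>0$, knowing neither the design nor the smoothness costs asymptotically at most a constant factor in sup-norm, and this factor is the same for all such designs. The next statement follows at once.

**Corollary 1.** *For a design $\mu$ on $[0,1]^d$, the following are equivalent.*

1. *$c_\mu>0$.*
2. *For one $\alpha\in(0,r]^{d+d'}$, with $1/\beta=\sum_l1/\alpha_l$, some estimator knowing $\mu$ and $\alpha$ has sup-norm risk $O((\ln n/n)^{\beta/(2\beta+1)})$ over the conditional densities in $\mathcal H(\alpha,2)$.*
3. *For every $\beta>0$ and $R\ge2$, the estimator $\tilde\pi$ with $p=\infty$ has sup-norm risk $O((\ln n/n)^{\beta/(2\beta+1)})$ over the conditional densities in $\mathcal F(\beta,R)$.*

**Remark 1.** The estimator also adapts to additive structure. Suppose $d'=1$, $J\ge d$ and $\pi(x,y)=\sum_lg_l(x_l,y)$, with each $g_l$ of smoothness $s\le r$ in both variables. If $c_\mu>0$, its sup-norm risk is $O((\ln n/n)^{s/(2s+2)})$, however small $s$ is.

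**Remark 2.** The dimensions are fixed throughout, and the constants have not been optimised. The sample size from which Theorem 3(a) applies may be very large. We make no claim about numerical performance.

## 4. EXTENSIONS AND LIMITS OF THE METHOD

**4.1. Warped margins.** Flattening can be combined with warping. Let $X\in\mathbb R^d$ have unknown continuous marginal distribution functions $F_l$, and put $F(x)=(F_1(x_1),\dots,F_d(x_d))$. Here $\mu$ denotes the law of $F(X)$, that is, the copula. As in Chagny [2013], we use a second independent sample of $n$ covariates, which can be obtained by splitting the data.

Let $b=\lfloor n/\ln^2n\rfloor$. Cut the $l$-th axis into $b$ intervals at the order statistics of ranks $\lceil kn/b\rceil$, $1\le k<b$, of the second sample. Set $\tilde F_l=(k-1)/b$ on the $k$-th interval. Let $\tilde U_i=\tilde F(X_i)+\zeta_i/b$, where the $\zeta_i$ are independent and uniform on $[0,1)^d$. Compute $\tilde\pi$ from $(\tilde U_i,Y_i)_{i\le n}$ with $p=\infty$.

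**Corollary 2.** *Assume $c_\mu\ge c>0$ and $\pi(x,y)=h(F(x),y)$ with $h\in\mathcal F(\beta,R)$, $R\ge2$. For all large $n$, uniformly over such margins, copulas and functions $h$,*
$$\mathbb E\sup_{x,y}|\tilde\pi(\tilde F(x),y)-\pi(x,y)|\le CR\Big(\frac{\ln n}{cn}\Big)^{\frac\beta{2\beta+1}} .$$

No smoothness of the copula is required.

**4.2. Reduction to white noise.** In this subsection $Y_i=f(X_i)+\sigma\varepsilon_i$, where $f$ is bounded, $\sigma$ is known, and the $\varepsilon_i$ are independent standard normal variables, independent of the covariates. Put $\bar f=\sum_if(X_i)W_i$.

**Theorem 4.** *Condition on covariates for which $\hat n>0$, and let $\epsilon\ge\sigma/\sqrt{\hat n}$. From the data and independent randomisation, one can construct a process with exactly the law of the white noise observation*
$$dZ=\bar f(x)\,dx+\epsilon\,d\mathbb W(x),\qquad x\in[0,1]^d .$$
*For every $v\in\mathbb V_L$,*
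$$\|\bar f-f\|_\infty\le(1+\Lambda_n)\|f-v\|_\infty,$$
*and, for $p<\infty$,*
$$\|\bar f-f\|_p\le\|f-v\|_p+\Lambda_n\Big(\frac1{\hat n}\sum_i|f(X_i)-v(X_i)|^p\Big)^{1/p}.$$
*Suppose that a white noise estimator $\hat g$ at level $\epsilon$ has $L^p$ risk at most $\Psi(g)$ for every bounded signal $g$, where $\Psi$ is $C_\Psi$-Lipschitz for $\|\cdot\|_p$. Applied to $Z$, it satisfies*
$$\mathbb E\big[\|\hat g-f\|_p\mid X_1,\dots,X_n\big]\le\Psi(f)+(1+C_\Psi)\|\bar f-f\|_p .$$

Oracle bounds of the form $C\min_m\{\|g-T_mg\|_p+V(m)\}$, with uniformly bounded linear operators $T_m$, are Lipschitz in this sense. They therefore carry over with their leading constants unchanged. On the event of Theorem 1(b), one may take $\epsilon^2=\sigma^2/((1-\theta)c_\mu n)$.

**4.3. Optimality of the reduction.** The effective sample size in Theorem 1 is asymptotically the best possible. For $d\ge2$, the bound (2) is also optimal up to the constant in the exponent, even for the uniform design.

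**Theorem 5.** *(a) If any functions $W_i$ and number $\hat n>0$ satisfy (i) and (ii) of Theorem 1, then $\hat n\le\#\{i:X_i\in I\}/|I|$ for every dyadic box with $|I|\ge2^{-L}$. For a fixed design, this forces $\limsup\hat n/n\le c_\mu$ almost surely.*

*(b) Let $d\ge2$ and $\mu=\lambda$. With probability tending to one, the following holds. For every level $L'$ and all functions $W_i$ such that $\sum_iv(X_i)W_i=v$ for all $v\in\mathbb V_{L'}$,*
$$\Big\|\sum_i|W_i|\Big\|_\infty\cdot n2^{-L'}\ \ge\ \exp\Big(\tfrac1{17}\sqrt{\ln n\ln\ln n}\Big).$$

**Remark 3.** Correct cell probabilities at all scales above $1/n$ do not suffice for adaptation. Take $d=2$, $d'=1$, and a power of two $q\in[\sqrt n,2\sqrt n)$. Let the first covariate be uniform. Obtain the second by adding, modulo $1$, an independent uniform element of $\{0,1/q,\dots,(q-1)/q\}$.

Every dyadic box of area at least $1/n$ has a side of length at least $1/q$, so it receives exactly its Lebesgue mass. Let $\chi$ be a smooth, nonzero, $1$-periodic function with mean zero and small $C^1$ norm. For $0<a<1/4$, the conditional densities
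$$1+q^{-a}\chi(qx_1)\chi(y)\in\mathcal H((a,1,1),2),\qquad1+q^{-a}\chi(qx_2)\chi(y)\in\mathcal H((1,a,1),2)$$
give the same law to the data. Their distance in every $L^p$ is of order $n^{-a/2}$. This is polynomially larger than the rate $n^{-a/(4a+1)}$ associated with either class.

## 5. PROOFS

**5.1. Preliminary results.** We use three published results, in the following forms.

*Matrix Chernoff inequality* [Tropp, 2012, Theorem 1.1]. Consider independent positive semidefinite matrices of size $D$ and norm at most $b$, whose sum has the identity as its mean. For $0<\theta\le1$, the spectrum of the sum lies in $[1-\theta,1+\theta]$ with probability at least $1-2De^{-\theta^2/(3b)}$.

*Talagrand's inequality* [Klein and Rio, 2005, Theorem 1.1]. Let $S=\sup_\phi\sum_is_{i,\phi}(Y_i)$, where the supremum is over a countable family and the $Y_i$ are independent. Assume that the summands are centred and bounded by $b$, and that each sum has variance at most $\sigma^2$. Then
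$$\mathbb P\big(S>2\mathbb ES+\sigma\sqrt{2t}+4bt\big)\le e^{-t}.$$

*Fano-type bound* [Tsybakov, 2009, Theorem 2.5]. Suppose that $M+1$ parameters are at mutual distances at least $2s$, and that their laws satisfy $\mathrm{KL}(\mathbb P_k,\mathbb P_0)\le(\ln M)/10$. If $M$ is large enough, the minimax risk is at least $s/2$.

**Lemma 1.** *For all $x$, we have $\int|Q(x,x')|\,dx'\le\ell_L$ and $Q(x,x)\le\ell_L2^L$. Hence $\dim\mathbb V_L\le\ell_L2^L$, and $\|v\|_\infty^2\le\ell_L2^L\|v\|_2^2$ on $\mathbb V_L$. For admissible weights, $\sum_i\omega_i|Q(x,X_i)|\le2\ell_L$.*

*Proof.* With the convention $P_{-1}=0$ in one variable,
$$Q=\sum_{|j|\le L}\bigotimes_{l=1}^d(P_{j_l}-P_{j_l-1}).$$
Expanding gives at most $(2(L+1))^d$ terms $\pm P_j$ with $|j|\le L$. By (1), $|Q(x,\cdot)|$ is bounded by a sum of that many functions $r^{2d}\mathbf 1_I/|I|$, where each $I$ is a dyadic box with $|I|\ge2^{-L}$. This gives the first two bounds.

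The next two follow from $\dim\mathbb V_L=\int Q(x,x)\,dx$ and the Cauchy–Schwarz inequality. For the last, apply (3) to $v=\mathbf 1_I$. ∎

**Lemma 2.** *If $g\in\mathcal H(\alpha,R)$, then*
$$\|g-P_jg\|_\infty\le CR\sum_{l:\,\alpha_l<\infty}2^{-j_l\alpha_l}.$$
*If $g\in\mathcal F(\beta,R)$, then $e_L(g)\le CR2^{-L\beta}$. Moreover, for every real $D\in[1,n]$, there is $m\in\mathcal M_n$ with $D_m\le D$ and $\|g-\Pi_mg\|_\infty\le CRD^{-\beta}$.*

*Proof.* In variable $l$, Taylor's formula approximates $g$ on each dyadic interval within $R2^{-j_l\alpha_l}$, by a polynomial of degree less than $r$. The projection in that variable reproduces this polynomial and has norm at most $r^2$. Telescoping over the variables proves the first bound. It also proves its analogue when only the variables $x$ are projected.

For a component of smoothness $\alpha$, take $j_l=\lfloor(\beta/\alpha_l)\log_2D\rfloor$. Then $2^{|j|}\le D$, and $2^{-j_l\alpha_l}\le2^rD^{-\beta}$ when $\alpha_l$ is finite. Summing the $J$ approximants and using the boundedness of $\Pi_m$ gives the last assertion. Taking $D=2^L$ and projecting only in $x$ gives the bound on $e_L$. ∎

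**5.2. Proof of Theorem 1.** Write $\ell=\ell_L$.

*Part (a).* Property (i) is the identity $G^{-1}Gv=v$.

Given $\phi$, put $u=G^{-1}Q\phi$. Then
$$\langle W_i,\phi\rangle=\omega_iu(X_i).\tag{5}$$
By (3), the spectrum of $G$ lies in $[1-\theta,1+\theta]$. Therefore
$$\sum_i\langle W_i,\phi\rangle^2\le(\max_i\omega_i)\langle Gu,u\rangle\le\frac{\max_i\omega_i}{1-\theta}\|\phi\|_2^2,$$
which is (ii).

For (iii), let $E=\mathrm{Id}-G$ on $\mathbb V_L$. Its norm is at most $\theta$ for $\|\cdot\|_2$. By Lemma 1, its norm is at most $1+2\ell\le3\ell$ for $\|\cdot\|_\infty$. If $u=G^{-1}v$, then
$$u=\sum_{k<K}E^kv+E^Ku .$$
Since $\theta^K\le n^{-1/2}$ and $\ell2^L\le n\theta^3$, Lemma 1 gives
$$\|E^Ku\|_\infty\le\sqrt{\ell2^L}\,\theta^K\|u\|_2\le\tfrac12\|u\|_\infty .$$
Absorbing this term, we obtain
$$\|G^{-1}v\|_\infty\le2\sum_{k<K}(3\ell)^k\|v\|_\infty\le\frac{\Lambda_n}{2\ell}\|v\|_\infty.\tag{6}$$

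For any signs $s_i$, the function $v=\sum_is_i\omega_iQ(\cdot,X_i)$ is bounded by $2\ell$. Thus $\|\sum_is_iW_i\|_\infty\le\Lambda_n$, which proves the first half of (iii). Also $\|Q\phi\|_\infty\le\ell\|\phi\|_\infty$, so (5) and (6) give $|\langle W_i,\phi\rangle|\le\omega_i\Lambda_n\|\phi\|_\infty$. Since $\omega_i\le1/\hat n$, the second half follows.

*Part (b).* Because $\lambda\le\mu/c_\mu$, the derivative $\rho=d\lambda/d\mu$ exists and is bounded by $1/c_\mu$. Consider the weights $\omega_i^*=\rho(X_i)/n$. They are not observable, and serve only to bound the value of the program.

Let $\Phi(x)$ be the vector of values at $x$ of an orthonormal basis of $\mathbb V_L$. The matrices $\omega_i^*\Phi(X_i)\Phi(X_i)^\top$ are independent, and their sum has the identity as its mean. Each has norm at most $\ell2^L/(c_\mu n)\le\theta^3/c_\mu$. By the matrix Chernoff inequality, $\omega^*$ fails to be admissible with probability at most
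$$2n\exp\big(-c_\mu/(3\theta)\big)\le n^{-2}.$$
When it is admissible, the selected weights satisfy $\max_i\omega_i\le1/(c_\mu n)$. ∎

**5.3. Proof of Theorem 2.** All probabilities here are conditional on the covariates. Let $\xi=\hat H-\bar\pi(z)\,dz$. Define the nondecreasing functions
$$v_q(D)=\sqrt{\frac{\|\pi\|_\infty D}{\hat n}}\left(1+D^{-1/(q\vee2)}\sqrt{\ln n}\right)+\frac{\Lambda_nD\ln n}{\hat n}.$$

**Lemma 3.** *There is a constant $C_1$, depending only on $d,d',r,p$, such that with probability at least $1-n^{-2}$,*
$$\|P_j\xi\|_q\le C_1v_q(2^{|j|})\qquad\text{for all }j\in\mathcal I_n\text{ and }q\in\{p,\infty\}.$$

*Proof.* For bounded $\phi$, we have $\int\phi\,d\xi=\sum_i(\eta_i-\mathbb E\eta_i)$, where the variables $\eta_i=\langle W_i,\phi(\cdot,Y_i)\rangle$ are independent. Apply Theorem 1(ii) to $\phi(\cdot,y)$ and integrate in $y$. Together with (iii), this gives
$$\sum_i\mathbb E\eta_i^2\le\frac{\|\pi\|_\infty\|\phi\|_2^2}{\hat n},\qquad|\eta_i|\le\frac{\Lambda_n\|\phi\|_\infty}{\hat n}.\tag{7}$$

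Fix $j$ and write $D=2^{|j|}$. For $\phi=P_j(z,\cdot)$, both $\|\phi\|_2^2$ and $\|\phi\|_\infty$ are at most $CD$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$|P_j\xi(z)|\le C\Big(\sqrt{\|\pi\|_\infty Dt/\hat n}+\Lambda_nDt/\hat n\Big).\tag{8}$$
On each cell, $P_j\xi$ is a polynomial. Its supremum is at most $C$ times its largest absolute value on a fixed tensor grid of $r^{d+d'}$ nodes, rescaled to the cell. A union bound over nodes, cells and $j$, with $t=C\ln n$, settles the case $q=\infty$.

Now let $2\le p<\infty$. Integrating (8) and using Fubini's theorem gives
$$\mathbb E\|P_j\xi\|_p\le C\Big(\sqrt{\|\pi\|_\infty D/\hat n}+\Lambda_nD/\hat n\Big).$$
The norm $\|P_j\xi\|_p$ is the supremum of $\int P_j\psi\,d\xi$ over a countable dense subset of the unit ball of $L^{p/(p-1)}$. By (1), $|P_j\psi|$ is at most $C$ times the cell average of $|\psi|$. Hence
$$\|P_j\psi\|_2\le CD^{1/2-1/p},\qquad\|P_j\psi\|_\infty\le CD .$$
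Talagrand's inequality, with (7) and $t=C\ln n$, gives the bound for each $j$. A union bound over $j$ completes this case. For $p<2$, use $\|\cdot\|_p\le\|\cdot\|_2$. ∎

Set $\kappa=4^JC_1$. Work on the event of Lemma 3, and let $B\ge\|\pi\|_\infty$.

The operator $\Pi_{m'}-\Pi_m\Pi_{m'}$ is a signed sum of at most $4^J$ projections $P_j$ with $2^{|j|}\le D_{m'}$. Therefore
$$\|(\Pi_{m'}-\Pi_m\Pi_{m'})\xi\|_p\le V(m'),\qquad\|\Pi_m\xi\|_p\le V(m).$$
Since the projections commute and are uniformly bounded,
$$A(m)\le\max_{m'}\|\Pi_{m'}(\bar\pi-\Pi_m\bar\pi)\|_p\le C\|\bar\pi-\Pi_m\bar\pi\|_p .$$
Passing through $\hat\pi_{m\wedge\hat m}$ and using the definition of $\hat m$, we get
$$\|\hat\pi_{\hat m}-\hat\pi_m\|_p\le A(m)+V(\hat m)+A(\hat m)+V(m)\le2A(m)+2V(m).$$
Also $\|\hat\pi_m-\bar\pi\|_p\le V(m)+\|\bar\pi-\Pi_m\bar\pi\|_p$. Hence, for every $m$,
$$\|\hat\pi_{\hat m}-\pi\|_p\le C\|\pi-\Pi_m\pi\|_p+3V(m)+C\|\bar\pi-\pi\|_p .$$
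Clipping to $[0,B]$ does not increase the loss, and (4) completes the proof. ∎

**5.4. Proof of Theorem 3.**

*5.4.1. Upper bound.* For use in Section 5.5, we assume only that $\pi$ lies within sup-distance $\delta_n$ of $\mathcal F(\beta,R)$, for a given sequence
$$\delta_n\le n^{-(\beta\wedge1/2)+o(1)}.\tag{9}$$
The events of Theorem 1(b) and Lemma 3 hold together with probability at least $1-2n^{-2}$. Outside them the loss is at most $n+JR+\delta_n$, which contributes $O(1/n)$ to the risk. On them, $\hat n\ge cn/2$.

By Lemma 2, (2) and (9),
$$\Lambda_ne_L(\pi)\le\Lambda_n(CR2^{-L\beta}+\delta_n)\le n^{-(\beta\wedge1/2)+o(1)}.$$
This is negligible, because $\beta/(2\beta+1)<\beta\wedge1/2$.

Next we check the choice of $B$. We have
$$\|P_{j^0}\hat H-\pi\|_\infty\le C_1v_\infty(\sqrt n)+C\|\bar\pi-\pi\|_\infty+\|P_{j^0}\pi-\pi\|_\infty .$$
All three terms tend to zero uniformly. For the last one, use Lemma 2 and the fact that every smoothness index is at least $\beta$. Thus $\|\pi\|_\infty\le\hat B\le JR+3$ for large $n$, and Theorem 2 applies with $B=\hat B$.

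Use Lemma 2 with $D=(cn)^{1/(2\beta+1)}$ if $p<\infty$, and with $D=(cn/\ln n)^{1/(2\beta+1)}$ if $p=\infty$. The bias of the resulting model is at most $C(RD^{-\beta}+\delta_n)$. In the penalty we may replace $D_m$ by $D$. Its second term is then $n^{-2\beta/(2\beta+1)+o(1)}$, which is negligible. Its first term has the stated order, since $D^{-1/(p\vee2)}\sqrt{\ln n}\to0$ when $p<\infty$. ∎

*5.4.2. Lower bound.* Fix $\epsilon>c_\mu$ and a dyadic box $I_0$ with $\mu(I_0)\le\epsilon|I_0|$. Put
$$t=\Big(\frac{a\ln n}{\epsilon n}\Big)^{\beta/(2\beta+1)},$$
where $a>0$ is chosen below. Take dyadic lengths $s_l\in(t^{1/\alpha_l}/2,\,t^{1/\alpha_l}]$.

For large $n$, the box $I_0$ is a union of cells with sides $s_1,\dots,s_d$. By Markov's inequality, at least half of them have mass at most $2\epsilon$ times their volume. Call these cells $I_1,\dots,I_M$. Then $M\ge|I_0|t^{-1/\alpha_1}/2$.

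Fix a nonzero smooth function $\varphi$, supported in $(0,1)^{d+d'}$, with $\int\varphi(x,y)\,dy=0$ for every $x$. Normalise it so that it and its derivatives up to order $r$ are bounded by $2^{-r-1}$. Let $\varphi_k$ be its rescaling to $I_k\times\prod_{l>d}[0,s_l]$. Set $\pi_0=1$ and $\pi_k=1+t\varphi_k$.

Since $ts_l^{-\alpha_l}\le2^r$, these are conditional densities in $\mathcal H(\alpha,2)$. Their mutual sup-distances equal $t\|\varphi\|_\infty$, and
$$\mathrm{KL}(\mathbb P_k,\mathbb P_0)\le n\iint(\pi_k-1)^2\,d\mu\,dy\le2\epsilon n\,t^{2+1/\beta}=2a\ln n .$$
On the other hand,
$$\liminf_n\frac{\ln M}{\ln n}\ge\frac{\beta}{(2\beta+1)\alpha_1}.$$
For $a$ small enough, depending only on $\alpha$, the Fano-type bound gives a risk of at least $t\|\varphi\|_\infty/4$ for large $n$. Letting $\epsilon\downarrow c_\mu$ concludes. ∎

**5.5. Proof of Corollary 2.** Let $u_{l,k}$ be the image under $F_l$ of the $k$-th cut point, with $u_{l,0}=0$ and $u_{l,b}=1$. The interior $u_{l,k}$ are uniform order statistics. Each spacing has the law of a uniform order statistic of rank $n/b+O(1)$.

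By binomial Chernoff bounds and the inequality of Dvoretzky et al. [1956], for large $n$ and with probability at least $1-n^{-2}$,
$$\frac1{2b}\le u_{l,k}-u_{l,k-1}\le\frac2b,\qquad\Big|u_{l,k}-\frac kb\Big|\le\frac{\ln n}{\sqrt n}\qquad\text{for all }l,k.$$
The complementary event contributes $O(1/n)$ to the risk. Condition on a second sample with these properties. The pairs $(\tilde U_i,Y_i)$ are then i.i.d., and $\tilde U_i$ has a density of at least $2^{-d}c$.

Let $T_l$ be the piecewise affine map with $T_l(k/b)=u_{l,k}$. It is $2$-Lipschitz and within $\ln n/\sqrt n$ of the identity. In each component of $h$, compose the $l$-th covariate with $T_l$ if its smoothness index is at most $1$, and leave it unchanged otherwise. The sum $h^*$ of the modified components belongs to $\mathcal F(\beta,2R)$.

If $u\in\tilde F(x)+[0,1/b]^d$, then
$$|F_l(x_l)-T_l(u_l)|\le\frac2b,\qquad|F_l(x_l)-u_l|\le\frac2b+\frac{\ln n}{\sqrt n}.$$
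Use the first bound for indices at most $1$. Use the second, with the Lipschitz property, for the other indices. This gives
$$|h(F(x),y)-h^*(u,y)|\le\delta_n:=CR\big(b^{-(\beta\wedge1)}+\ln n/\sqrt n\big).$$

The conditional density of $Y$ given $\tilde U=u$ is an average of $h(F(x),y)$ over such $x$. It is therefore within $\delta_n$ of $h^*$, and its value at $(\tilde F(x),y)$ is within $2\delta_n$ of $\pi(x,y)$. Since $\delta_n$ satisfies (9), Section 5.4.1 applies. ∎

**5.6. Proof of Theorem 4.** The process $\phi\mapsto\sum_iY_i\langle W_i,\phi\rangle$ is Gaussian, with mean $\langle\bar f,\phi\rangle$ and covariance
$$\Gamma(\phi,\psi)=\sigma^2\sum_i\langle W_i,\phi\rangle\langle W_i,\psi\rangle .$$
By Theorem 1(ii), the form $\epsilon^2\langle\phi,\psi\rangle-\Gamma(\phi,\psi)$ is positive semidefinite. It does not involve $f$. Adding an independent centred Gaussian process with this covariance produces $Z$.

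For $v\in\mathbb V_L$, put $z_i=f(X_i)-v(X_i)$. By (i), $\bar f-f=(v-f)+\sum_iz_iW_i$. The sup-norm bound follows from (iii). For $p<\infty$, Hölder's inequality and (iii) give
$$\int\Big|\sum_iz_iW_i\Big|^p\le\Lambda_n^{p-1}\sum_i|z_i|^p\|W_i\|_1\le\frac{\Lambda_n^p}{\hat n}\sum_i|z_i|^p .$$
Finally, the conditional risk of $\hat g$ is at most $\Psi(\bar f)+\|\bar f-f\|_p$, and the Lipschitz property gives the stated bound. ∎

**5.7. Proof of Theorem 5.**

*Part (a).* Apply (i), the Cauchy–Schwarz inequality and (ii) to $\mathbf 1_I$:
$$|I|=\sum_{i:\,X_i\in I}\langle W_i,\mathbf 1_I\rangle\le\big(\#\{i:X_i\in I\}\,|I|/\hat n\big)^{1/2}.$$
The last assertion follows from the law of large numbers, since $L\to\infty$ and there are countably many dyadic boxes.

*Part (b).* Choose the integer $M$ such that $N=n2^{-M}\in[e^{\tau_n},2e^{\tau_n})$. Reproducing constants forces $\|\sum_i|W_i|\|_\infty\ge1$, so the claim is clear for $L'\le M$. Reproducing $\mathbb V_{L'}$ also forces $2^{L'}\le\dim\mathbb V_{L'}\le n$. It therefore suffices to find, with probability tending to one, a function $g\in\mathbb V_M$ with
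$$g(0)=1,\qquad\max_{i\le n}|g(X_i)|\le e^{-\tau_n/17}.\tag{10}$$
Indeed, for $L'\ge M$ we then have $1=\sum_ig(X_i)W_i(0)$.

We start from a bump at $0$ and repeatedly cancel its values at the sample points, using bumps that are thin alternately in the first and in the second coordinate.

*5.7.1. The bumps.* Put
$$q=\lfloor M/4\rfloor,\qquad k=\lfloor M/(8\log_2(qN))\rfloor .$$
For odd $t$, let $\varphi_t(x,x')$ be the proportion of $j\in\{0,\dots,q-1\}$ for which $x$ and $x'$ share a cell of type $(M-j,j,0,\dots,0)$. For even $t$, exchange the first two coordinates. Then $\varphi_t(x,\cdot)\in\mathbb V_M$ and $\varphi_t(x,x)=1$.

The *label* $b_t(x)$ consists of the parity of $t$ and the binary digits of ranks $q+1,\dots,M-q$ of one coordinate of $x$. We use the second coordinate for odd $t$ and the first for even $t$. For fixed $x$ and uniform $X$, three facts hold.

- (F1) If $\varphi_t(x,x')>0$, then $b_{t-1}(x')=b_{t-1}(x)$.
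- (F2) The label $b_t(X)$ is independent of $\varphi_t(x,X)$, and takes each value with probability at most $2^{-M/2}$.
- (F3) $\mathbb P(q\varphi_t(x,X)\ge u)\le q2^{-M-u+1}$ for every integer $u\ge1$.

To check them, take $t$ odd. If $\varphi_t(x,x')>0$, the first coordinates share more than $M-q$ digits, which gives (F1). The function $\varphi_t$ involves fewer than $q$ digits of the second coordinate, which gives (F2). If $u$ values of $j$ qualify and $j$ is the smallest, then $X$ shares with $x$ a cell of type $(M-j,j+u-1,0,\dots,0)$. Summing over $j$ gives (F3).

*5.7.2. The function $g$.* Set $X_0=0$. A *path* of length $t\ge0$ is a sequence $\gamma=(i_0,\dots,i_t)$ with $i_0=0$ and $i_s\in\{1,\dots,n\}\setminus\{i_{s-1}\}$, whose weight
$$w(\gamma)=\prod_{s=1}^t\varphi_s(X_{i_{s-1}},X_{i_s})$$
is positive. Its *end label* is $b_t(X_{i_t})$. Its *parent* is obtained by deleting the last index. Define
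$$g(x)=\sum_{t=0}^{k-1}(-1)^t\sum_{\gamma\text{ of length }t}w(\gamma)\,\varphi_{t+1}(X_{i_t},x).$$
For $i\ge1$, let $s_t(i)$ be the total weight of the paths of length $t$ that end at $i$. At $x=X_i$, the inner sum equals $s_t(i)+s_{t+1}(i)$. Since $s_0(i)=0$, the outer sum telescopes:
$$|g(X_i)|=s_k(i).\tag{11}$$

*5.7.3. Paths do not meet.* Let $\mathcal E$ be the event that the end labels of all paths of length at most $k$ are distinct and differ from $b_1(X_0)$.

Suppose that $\mathcal E$ fails, and list the paths by increasing length. Let $\gamma$ be the first path whose end label equals either $b_1(X_0)$ or the end label of an earlier path $\gamma'$. In the first case, take $\gamma'$ to be the path of length zero.

Regard an index $i$ as an edge between the labels $b_0(X_i)$ and $b_1(X_i)$. By (F1), the last index of a path joins the end label of its parent to its own end label. The paths preceding $\gamma$ thus form a tree, whose distinct edges are their last indices.

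The last index of $\gamma$ is not one of these edges. Indeed, a tree edge at the end label of the parent of $\gamma$ is either the last index of that parent or the last index of a different extension of it. Both differ from the last index of $\gamma$.

Consequently $\gamma$ and $\gamma'$ form a rooted tree with at most two branches, on at most $2k$ distinct sample indices. There are at most $2(k+1)^3$ shapes to consider, determined by the case, the two lengths and the length of the common part.

Fix a shape and its indices. Expose the points outward from the root, leaving the end of $\gamma$ for last. By (F3), each point gives a positive factor with its predecessor with probability at most $q2^{-M}$. The last point must also have a prescribed label, which by (F2) costs a further factor $2^{-M/2}$. Summing over the indices and shapes,
$$\mathbb P(\mathcal E^c)\le2(k+1)^3(qN)^{2k}2^{-M/2}\le2(k+1)^32^{-M/4}\longrightarrow0 .$$

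On $\mathcal E$, every path of length at most $k$ has distinct indices, and at most one path of length $k$ ends at a given index. Moreover, (F1) gives $\varphi_{t+1}(X_{i_t},X_0)=0$ for every path of length $1\le t<k$. Hence $g(0)=1$.

*5.7.4. Long paths have small weight.* Let $\nu=2\ln(qN)$. By (F3),
$$\mathbb E\,\varphi_t(x,X)^\nu\le q^{1-\nu}2^{-M}\sum_{u\ge1}u^\nu2^{1-u}\le q2^{-M}(6\nu/q)^\nu .$$
The expected sum of $w(\gamma)^\nu$ over the paths of length $k$ with distinct indices is therefore at most
$$(qN)^k(6\nu/q)^{\nu k}=e^{\nu k/2}(6\nu/q)^{\nu k}.$$
By Markov's inequality, with probability at least $1-e^{-\nu k/2}\to1$, all these paths have weight at most $(6e\nu/q)^k$. On $\mathcal E$, (11) then gives
$$\max_i|g(X_i)|\le(6e\nu/q)^k .$$
Finally, $k\sim\ln n/(8\tau_n)$ and $\ln(q/(6e\nu))\sim\frac12\ln\ln n$. Thus $(6e\nu/q)^k=\exp(-(1+o(1))\tau_n/16)$, and (10) follows. ∎
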